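# Universality and logarithmic rates in linear, non-gaussian causal models with hidden variables and sample selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear causal model with independent non-gaussian disturbances, hidden confounders leave only finitely many candidates for the causal effects (Hoyer et al., 2006). We ask what remains of this when each data point is retained with a probability that is an unknown function of a linear index. All unknown functions are still univariate. Nevertheless, one hidden variable and one index fit every continuous, rapidly decreasing density *exactly*, with *any* prescribed acyclic matrix of causal effects.

We then show that smoothness assumptions do not restore efficient estimation. Suppose that the graph is known, the coefficients are generic, and the model is smooth and light-tailed, as with gaussian mixtures under logistic selection. Suppose also that the measurements are noisy, or that confounders connect each selection variable to all of its ancestors. Selection then merges the columns of the mixing matrix into subspaces. An effect that these subspaces do not determine cannot be estimated faster than a negative power of $\log n$, even over an arbitrarily small smooth neighbourhood of the true model. An effect that they do determine can be estimated locally at rate $n^{-1/2}$, for an open dense set of distributions.

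## 1 Introduction

Observational data can mislead us about causes in two ways. Some common causes go unrecorded, and some individuals never enter the sample. Methods based on conditional independence handle both (Spirtes et al., 2000; Richardson and Spirtes, 2002), but they leave most causal effects undetermined.

For the first problem, the linear non-gaussian acyclic model (LiNGAM) does much better. Hoyer, Shimizu and Kerminen (2006) reduced hidden variables to a canonical form and applied the identifiability of overcomplete independent component analysis (ICA; Eriksson and Koivunen, 2004). They concluded that only finitely many matrices of causal effects can fit the data. Later work has counted these matrices (Salehkaleybar et al., 2020), characterized the uniquely identified effects (Tramontano et al., 2024), estimated them from cumulants (Schkoda et al., 2024), and allowed cycles (Dai et al., 2026).

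The canonical reduction begins by discarding hidden variables without observed descendants. Such a variable does matter if it decides which data points we see. There is reason to expect that the theory survives this. Selection on a linear index adds only one unknown function of one variable, while the data provide a function of many variables. For gaussian disturbances, useful rank constraints do survive such selection (Dai et al., 2025).

We show that this expectation is false when the disturbance distributions are unknown.

- With one hidden variable and one selection index, every acyclic matrix of effects fits every continuous, rapidly decreasing density exactly (Theorem 1).
- For smooth, light-tailed models with generic coefficients and either measurement noise or sufficient confounding, the same mechanism operates under arbitrarily small perturbations. A coefficient change of size $\eta$ that preserves certain subspaces can be concealed up to total variation $\exp(-\eta^{-\tau})$, for some $\tau>0$ (Theorem 2).
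- In that setting the subspaces mark the exact boundary. For an open dense set of distributions, each effect is either locally estimable at rate $n^{-1/2}$ or subject to a logarithmic lower bound (Theorems 3 and 4).

Section 2 defines the models. Section 3 treats exact equivalence and Section 4 treats estimation. Section 5 gives two examples that delimit the results, and Sections 6 and 7 conclude.

## 2 Linear causal models with selection

We consider data generated as follows.

1. A directed acyclic graph has $d$ *observed* nodes, some *hidden* nodes and some *selection* nodes. As in the canonical models of Hoyer et al., hidden nodes have no parents. Each has at least one observed child. Selection nodes have at least one parent and no children.

2. The variables satisfy
$$\tilde x=B\tilde x+\Lambda h+e^{\rm o},\qquad t=\Gamma\tilde x+\Delta h .$$
Here $h$ contains the hidden variables, and $t$ contains one *index* $t_y$ for each selection node $y$. The matrices follow the graph, and $\theta$ is the vector of edge coefficients.

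3. The measurements are either *exact*, $x=\tilde x$, or *noisy*, $x=\tilde x+e^{\rm n}$.

4. The components of $e^{\rm o}$, $h$ and, if present, $e^{\rm n}$ are independent. We stack them into $e\in\mathbb R^m$ and call their densities $f_1,\dots,f_m$. Constant terms are absorbed into these densities.

5. A data point is retained with probability $\prod_y s_y(t_y)$, where the $s_y$ are unknown. We see $x$ only for the retained points.

Write $x=Ae$ and $t_y=\sum_jc_{yj}e_j$, and let $a_j$ be the columns of $A$. We identify observed and hidden nodes with their coordinates in $e$, and number the selection nodes $m+1,\dots,N$. Put $\ell_j(e)=e_j$ for $j\le m$. For a selection node put $\ell_y(e)=t_y$ and $f_y=s_y$. The observed distribution $P_{\theta,f}$ is then the law of $Ae$ when $e$ has density proportional to
$$\prod_{j=1}^N f_j(\ell_j(e)).$$
Constant factors in the $f_j$ do not affect this law, so we usually ignore normalization. We write $A_*H$ for the density of the image under $A$ of the measure $H(e)\,de$, and TV for total variation distance.

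Call $f=(f_1,\dots,f_N)$ *regular* if the following hold:

- every $f_j$ is positive, bounded and infinitely differentiable;
- $f_1,\dots,f_m$ decay faster than every exponential;
- for some $C$ and all $j$, $t$ and $n\ge1$,
$$|(\log f_j)^{(n)}(t)|\le \big(Cn(1+|t|)\big)^{Cn}.\tag{1}$$

Finite gaussian mixtures with logistic or probit selection are regular. Define
$$\operatorname{dist}_k(f,f')=\max_{j}\ \max_{0\le n\le k}\ \sup_t\big|(\log f_j-\log f_j')^{(n)}(t)\big|,$$
where the prime on $f'$ marks a second model. The neighbourhood $\mathcal N_{k,\delta}$ of $(\theta_0,f)$ consists of all $(\theta,f')$ with $f'$ regular, $|\theta-\theta_0|\le\delta$ and $\operatorname{dist}_k(f,f')\le\delta$.

Selection through a linear index is the form used by Heckman (1979) and Dai et al. (2025). We differ from them in leaving the disturbance distributions unknown. Zhang et al. (2016) study causal direction for two variables under outcome-dependent selection. Graphical identification theory (Bareinboim and Pearl, 2012; Chen and Mooij, 2026) allows arbitrary multivariate mechanisms. Every alternative model constructed below is linear, has independent disturbances, and selects through linear indices only.

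## 3 Equivalent models

### 3.1 Blocks and masking

We start with an example. Let
$$x_1=h+e_1,\qquad x_2=bx_1+3h+e_2,\qquad t=(1-b)x_1+x_2+9h,$$
so that $t=e_1+e_2+13h$. Multiply the three densities and the selection function, respectively, by
$$1+\epsilon\cos((\omega+1)e_1),\quad 1+\epsilon\cos((\omega+1)e_2),\quad 1+\epsilon\cos(13\omega h),\quad 1+\epsilon\cos(\omega t).$$
The product of these factors contains the terms $1+\tfrac18\epsilon^4\cos(e_1+e_2)$. For large $\omega$, every other term oscillates rapidly when $h$ varies with $x$ held fixed, so it averages out. The data therefore look as though selection had also depended on $e_1+e_2$, which is not a function of the index.

We now formalize this. Take the subgraph formed by the selection nodes and their ancestors. Its connected components are *blocks*. Every other element of $\{1,\dots,N\}$ forms a block by itself. For a block $\alpha$, let $e^\alpha$ be its coordinates in $e$, let $A_\alpha$ be the corresponding columns of $A$, and put
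$$U_\alpha(\theta)=\operatorname{range}A_\alpha .$$
The vectors $e^\alpha$ remain independent after selection.

The model is *masked* if the measurements are noisy, or if every block is connected using only its edges that leave hidden nodes. The second condition says that each block is a single confounded component in the sense of Tian and Pearl (2002). With noisy measurements, every graph is masked.

Put $\nu_j=\sum_yc_{yj}$ for $j\le m$, and $\nu_y=-1$ for selection nodes. Every block satisfies
$$\sum_{j\in\alpha}\nu_j\ell_j=0.\tag{2}$$
Call $\theta$ *non-resonant* if there is $w\in\ker A$ such that the numbers $\mu_j=\nu_j\ell_j(w)$ satisfy
$$\sum_{j\in\alpha}\sigma_j\mu_j\ne0\quad\text{for every block $\alpha$ and every non-constant }\sigma\in\mathbb Z^\alpha.\tag{3}$$

**Lemma 1.** *In a masked model, almost every $\theta$ is non-resonant.*

*Proof.* There are countably many pairs $(\alpha,\sigma)$. It suffices to show, for each pair and almost every $\theta$, that $\sum_{j\in\alpha}\sigma_j\nu_j\ell_j$ does not vanish identically on $\ker A$.

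With noisy measurements, any values of $e^{\rm o}$ and $h$ extend to a vector of $\ker A$. The coefficient of $e_j$ in our form is $\sum_y(\sigma_j-\sigma_y)c_{yj}$. Since the block is connected, some $y$ has an ancestor $j$ with $\sigma_j\neq\sigma_y$. For different $y$, the path polynomials $c_{yj}$ have no monomial in common. So this coefficient is a nonzero polynomial in $\theta$.

With exact measurements, $\ker A$ is given by $e^{\rm o}=-\Lambda h$, and there $t=\Delta h$. For hidden $l$ we have $\nu_l=\sum_i\nu_i\Lambda_{il}+\sum_y\Delta_{yl}$. On $\ker A$, the coefficient of $h_l$ for $l\in\alpha$ is therefore
$$\sum_{i}(\sigma_l-\sigma_i)\nu_i\Lambda_{il}+\sum_y(\sigma_l-\sigma_y)\Delta_{yl},\tag{4}$$
with sums over the observed and selection nodes of $\alpha$. Masking gives a hidden node with a child in $\alpha$ on which $\sigma$ takes a different value. The $\nu_i$ in (4) are generically nonzero and do not involve $\Lambda$ or $\Delta$. Hence (4) is a nonzero polynomial for that node. ∎

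### 3.2 One index is universal

**Theorem 1.** *Suppose the measurements are exact, there is one selection node, all nodes lie in one block, and $\theta$ is non-resonant. Let $q$ be a continuous density on $\mathbb R^d$ that decays faster than every power.*

*(a) There are smooth non-gaussian densities $f_1,\dots,f_m$ with all moments finite, and a smooth $s:\mathbb R\to[0,1]$, for which the observed density is exactly $q$.*

*(b) Let $p_0$ be the density of $Ae$ without selection, for some regular disturbance densities. If $q\le Mp_0$, the model in (a) can be chosen to retain a fraction of the population exceeding any given number less than $1/M$.*

The hypothesis can be met for **every acyclic $B$** with a single hidden node. Let that node point to all other nodes, and let all observed nodes point to the selection node. Choose $\Gamma$ so that the entries $\nu_i$ of $\Gamma(I-B)^{-1}$ are nonzero. By (4), almost every $(\Lambda,\Delta)$ then works.

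Part (b) shows that the construction need not rely on extreme selection. A rule of any form that turns $p_0$ into $q$ retains at most the fraction $1/\sup(q/p_0)$.

Write the index as $c\cdot e$. Taking $\sigma_y=0$ in (3) shows that the numbers $\mu_j=c_jw_j$, $j\le m$, are linearly independent over $\mathbb Q$. We first prove an approximate version. It stores coarse information about each disturbance in the fine digits of the index. Similar coding appears in Kolmogorov (1957) and Shah and Peters (2020).

**Lemma 2.** *In the setting of Theorem 1, let $u_1,\dots,u_m$ be smooth positive densities. Let $G$ be continuous and supported in $[-\rho,\rho]^m$, with $0\le G(e)\le\prod_ju_j(e_j)$. For every $\epsilon>0$ there are smooth $f_j\ge0$, supported in $[-\rho-1,\rho+1]$ and with $\int f_j\le1+\epsilon$, and a smooth $s:\mathbb R\to[0,1]$, such that*
$$H(e)=s(c\cdot e)\prod_{j\le m}f_j(e_j)$$
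*vanishes outside the support of $G$ and satisfies $\sup|A_*H-A_*G|\le\epsilon$.*

*Proof.* Take smooth nonnegative functions $\chi_0,\dots,\chi_{K-1}$ with short supports in $[-\rho-1,\rho+1]$, whose sum is at most $1$ and equals $1$ on $[-\rho,\rho]$. For $z\in\{0,\dots,K-1\}^m$, let $S_z\in[0,1]$ be the minimum of $G/\prod_ju_j$ on $\prod_j\operatorname{supp}\chi_{z_j}$. As the supports shrink,
$$\widetilde G(e)=\sum_zS_z\prod_j(\chi_{z_j}u_j)(e_j)$$
tends uniformly to $G$. Fix the $\chi$'s so that $\sup|A_*\widetilde G-A_*G|\le\epsilon/2$.

The points $\sum_jz_jK^{-j}$ are spaced $K^{-m}$ apart modulo $1$. Choose a smooth $1$-periodic $S:\mathbb R\to[0,1]$ that equals $S_z$ within $K^{-m}/3$ of the point belonging to $z$. Choose a smooth $1$-periodic $J\ge0$ with mean $1$, supported within $K^{-m}/(3m)$ of the integers. Put
$$f_j(t)=u_j(t)\sum_{i=0}^{K-1}\chi_i(t)J(\omega c_jt-iK^{-j}),\qquad s(t)=S(\omega t).$$
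Wherever the $z$th term of $\prod_jf_j$ is nonzero, $s(c\cdot e)=S_z$. Thus
$$H(e)=\sum_zS_z\prod_j(\chi_{z_j}u_j)(e_j)\,J(\omega c_je_j-z_jK^{-j}),$$
which proves the claim about the support.

Expand each $J$ in its absolutely convergent Fourier series. The constant terms give $\widetilde G$. Every other term is a smooth compactly supported function times $\exp(2\pi \mathrm i\,\omega\sum_j\sigma_jc_je_j)$, with $\sigma\in\mathbb Z^m\setminus\{0\}$. The fibres of $A$ contain the direction $w$, and $\sum_j\sigma_j\mu_j\ne0$. Integration by parts along $w$ shows that the image of this term tends uniformly to zero as $\omega\to\infty$. Dominated convergence over $\sigma$ gives $A_*H\to A_*\widetilde G$ uniformly. Since $c_j\neq0$, we also have $\int f_j\to\int u_j\sum_i\chi_i\le1$. ∎

*Proof of Theorem 1.* We write $q$ as a series of such approximations, and then place the whole series in one model.

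*The series.* Let $u$ be the Cauchy density. Fix a continuous compactly supported density $v(h)$. For a small constant $c_0$, the function $W(x)=c_0(1+|x|)^{-2d}$ satisfies $W(Ae)v(h)\le\prod_ju(e_j)$. Fix $\epsilon>0$, choose $\gamma_1$ with $q\le\gamma_1W$, and put $\gamma_n=\epsilon\exp(-n^2)$ for $n\ge2$.

Start from $r_0=q$. Suppose that $r_{n-1}$ is continuous and $0\le r_{n-1}\le\min(q,\gamma_nW)$. Put
$$g=(r_{n-1}-\gamma_{n+1}W/2)_+,\qquad G(e)=g(Ae)v(h)/\gamma_n .$$
Then $\gamma_nA_*G=g$. Because $q/W$ decays faster than every power, $G$ is supported in $[-\rho_n,\rho_n]^m$ for a nondecreasing sequence $1\le\rho_n=\exp(o(n^2))$.

Lemma 2 supplies $f_{j,n}$, $s_n$ and $H_n$, with $\int f_{j,n}\le1+\epsilon$, such that $\gamma_nA_*H_n$ vanishes off $\operatorname{supp}g$ and is within $\gamma_{n+1}W/2$ of $g$. On $\operatorname{supp}g$ we have $r_{n-1}=g+\gamma_{n+1}W/2$. Hence $r_n=r_{n-1}-\gamma_nA_*H_n$ is continuous and satisfies $0\le r_n\le\min(q,\gamma_{n+1}W)$. By induction,
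$$q=\sum_{n\ge1}\gamma_nA_*H_n.\tag{5}$$

*The model.* We may cut off each $s_n$, without changing $H_n$, so that it is supported in $[-C\rho_n,C\rho_n]$. Put $R_0=0$ and $R_n=C'(R_{n-1}+\rho_n)$ for a large constant $C'$. Define
$$f_j(t)=\sum_n\gamma_n^{1/m}f_{j,n}(t-R_nw_j),\qquad s(t)=\sum_ns_n(t-R_n\,c\cdot w).$$
The numbers $w_j$ and $c\cdot w$ are nonzero. So in each sum the supports are separated and move off to infinity. All these functions are therefore smooth, and $0\le s\le1$. Each $f_j$ vanishes on an interval and so is not gaussian. Its moments are finite because $R_n=\exp(o(n^2))$.

Expand $s(c\cdot e)\prod_jf_j(e_j)$. Consider the term that uses stage $n_0$ of $s$ and stage $n_j$ of $f_j$, and let $n$ be the largest of these stages. The term vanishes identically unless
$$\Big|\sum_j(R_{n_j}-R_{n_0})\mu_j\Big|=O(\rho_n).$$
If the stages are not all equal, the coefficient of $R_n$ on the left is, up to sign, a nonempty subsum of the $\mu_j$. It is therefore bounded away from zero. The remaining terms are $O(R_{n-1})$, so the condition fails when $C'$ is large.

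Only the terms $\gamma_nH_n(e-R_nw)$ survive. Since $Aw=0$, equation (5) proves (a).

*Retention.* After the $f_j$ are normalized, the retained fraction is
$$\Big(\prod_j\int f_j\Big)^{-1}\ge\Big((1+\epsilon)\sum_n\gamma_n^{1/m}\Big)^{-m}.\tag{6}$$
For (b), change only the first stage. Let $u_j$ be the densities that define $p_0$, take $\gamma_1=M$, and use
$$G(e)=\frac{g(Ae)}{Mp_0(Ae)}\,\chi(h)\prod_ju_j(e_j),$$
where $0\le\chi\le1$ is a continuous cutoff. As $\chi$ increases to $1$, $MA_*G$ tends uniformly to $g$ by Dini's theorem. The construction proceeds as before, with the $\rho_n$ enlarged to cover this support. The right side of (6) tends to $1/M$ as $\epsilon\to0$. ∎

Restricting selection to a threshold rule does not make the model testable. In such a rule, a point is retained when $t$ exceeds an independent random threshold of unknown distribution. Equivalently, $s$ is a distribution function.

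**Corollary 1.** *Fix an acyclic $B$. The models with this $B$, exact measurements, one hidden variable and one threshold rule are dense in total variation among all distributions with a density. For any sample size, a test of this hypothesis has power at most its level against every such distribution.*

*Proof.* Continuous compactly supported densities are dense. One stage of the construction approximates any of them with compactly supported $f_j$. Adding a small constant to $s$ makes it positive.

Now multiply $f_j(t)$ by $\exp(-\lambda c_jt)$ and $s(t)$ by $\exp(\lambda t)$. This leaves $s(c\cdot e)\prod_jf_j(e_j)$ unchanged. For large $\lambda$, the new $s$ is increasing on the bounded range of the index. After rescaling, it extends to a distribution function. Finally, the rejection probability of a test is continuous in total variation. ∎

## 4 Model estimation

The densities of Theorem 1 have gaps and large oscillations, and one might hope to exclude them by assuming smoothness. We now grant the analyst the true graph and an arbitrarily small neighbourhood $\mathcal N_{k,\delta}$ containing the true model.

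### 4.1 What selection conceals

**Theorem 2.** *Let $\theta_0$ be non-resonant and $f$ regular, and fix any $k$ and $\delta>0$. There is $\tau>0$ with the following property. For every $\theta\neq\theta_0$ sufficiently close to $\theta_0$ with $U_\alpha(\theta)=U_\alpha(\theta_0)$ for all blocks, there is a regular $f'$ such that $\operatorname{dist}_k(f,f')\le\delta$ and*
$$\mathrm{TV}(P_{\theta,f'},P_{\theta_0,f})\le\exp\big(-|\theta-\theta_0|^{-\tau}\big).$$

The proof builds a slowly varying correction from a product of fast oscillations. In geometry, this device goes back to Nash (1954).

*Proof.* Put $\eta=|\theta-\theta_0|$ and $L=\lfloor\eta^{-1/K}\rfloor$, where $K$ is a large constant. Constants $C$ may increase from line to line. They do not depend on $\eta$, $L$ or $K$, so $K$ can be chosen last. Objects with superscript $0$ refer to $\theta_0$, and the others to $\theta$.

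The kernel of $A$ has constant dimension, so we can let $w$ vary continuously with $\theta$. The sums in (3) with $\sigma\in\{-1,0,1\}^\alpha$ then stay bounded away from zero.

*Step 1: the required correction.* Let $T$ be block diagonal with blocks
$$T_\alpha=I+(A^0_\alpha)^+(A_\alpha-A_\alpha^0),$$
where $+$ denotes the pseudoinverse. Equality of the ranges gives $A^0T=A$. Also $T=I+O(\eta)$. Put
$$p(e)=\prod_jf_j(\ell_j(e)),\qquad p^*(e)=\prod_jf_j(\ell_j^0(Te)).$$
After normalization, $A_*p^*$ is exactly the density of $P_{\theta_0,f}$. The total masses of $p$ and $p^*$ are bounded above and below. Both have mass $O(\exp(-L))$ outside $Q=[-L,L]^m$. Moreover $p^*/p=\prod_\alpha\exp D_\alpha$, where
$$D_\alpha(e^\alpha)=\sum_{j\in\alpha}\big[\log f_j(\ell^0_j(Te))-\log f_j(\ell_j(e))\big].$$

*Step 2: a short Fourier expansion.* The two linear forms in each bracket differ by $O(\eta)$. Integrating along the segment between them and using (1) gives
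$$|\partial^\beta D_\alpha|\le\eta L^{C(1+|\beta|)}\quad\text{on }2Q,\qquad|\beta|\le L.\tag{7}$$
Take a standard Gevrey cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $|\chi^{(n)}|\le(Cn)^{Cn}$ for $n\ge1$. The function
$$(\exp D_\alpha-1)\prod_{j\in\alpha,\ j\le m}\chi(e_j/L)$$
also satisfies (7). Indeed, $|D_\alpha|\le1$ on $2Q$, and the numbers of terms in the Leibniz and Faà di Bruno formulas are at most $L^{|\beta|}$.

Expand this function in a Fourier series with period $2\pi L$ in each coordinate. The coefficient at frequency $\kappa$ is at most
$$\eta L^C\min\{1,(L^C/|\kappa|_\infty)^L\},$$
by $L$ integrations by parts. The frequencies with $|\kappa|_\infty>L^{C+1}$ thus contribute at most $L^{O(1)}L^{-L}$ in total. Taking real parts, we obtain on $Q$
$$\exp D_\alpha=1+\sum_{\iota\in I_\alpha}r_\iota\cos(\kappa_\iota\cdot e^\alpha+\varphi_\iota)+O(\exp(-L)),\tag{8}$$
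with $|I_\alpha|\le L^C$, $|\kappa_\iota|\le L^C$ and $0\le r_\iota\le\eta L^C$. We take the index sets $I_\alpha$ to be disjoint.

*Step 3: univariate perturbations.* Give each $\iota$ a real frequency $\omega_\iota$, to be chosen below. Put $\kappa_{\iota y}=0$ for selection nodes. For $j\in\alpha$ define $f_j'=f_j(1+g_j)$, where
$$g_j(t)=2\sum_{\iota\in I_\alpha}(r_\iota/2)^{1/|\alpha|}\cos\big((\kappa_{\iota j}+\omega_\iota\nu_j)t+\varphi_\iota/|\alpha|\big).$$

Write each cosine as two exponentials and expand $\prod_j(1+g_j(\ell_j(e)))$. In each term, every $j$ contributes either $1$ or an index $\iota$ with a sign. There are at most $L^C$ terms. Each is a constant of modulus at most $1$ times $\exp(\mathrm i\,\xi(e))$, for a linear form $\xi$.

Call a term *coherent* if, within each block, all members make the same choice. By (2), the $\omega_\iota$ cancel in coherent terms. Their sum is exactly
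$$\prod_\alpha\Big(1+\sum_{\iota\in I_\alpha}r_\iota\cos(\kappa_\iota\cdot e^\alpha+\varphi_\iota)\Big).$$
This function is bounded by $2^N$. By (8), its product with $p$ is within $O(\exp(-L))$ of $p^*$ in $L^1$.

*Step 4: the other terms are invisible.* By (1), $|\partial_w^Lp|\le(CL(1+|e|))^{CL}p$. The tail assumption gives $\|\partial_w^Lp\|_1\le L^{C_1L}$ for a constant $C_1$. Functions of $Ae$ are constant along $w$. Integrating by parts $L$ times in that direction therefore yields
$$\big\|A_*\big(p\exp(\mathrm i\xi)\big)\big\|_1\le\big(L^{C_1}/|\xi(w)|\big)^L.\tag{9}$$

For a given term, $\xi(w)$ is an affine function of the $\omega_\iota$. The coefficient of $\omega_\iota$ is $\sum_{j\in\alpha}\sigma_j\mu_j$, where $\sigma_j$ is the sign with which $j$ chose $\iota$, or $0$ if it did not. In an incoherent term, at least one of these vectors $\sigma$ is non-constant. By (3), at least one coefficient is then bounded away from zero.

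Draw the $\omega_\iota$ independently and uniformly from $[0,\Omega]$. Each incoherent term has $|\xi(w)|<L^{C_1+1}$ with probability $O(L^{C_1+1}/\Omega)$. If $\Omega$ is a sufficiently large fixed power of $L$, a union bound gives a choice for which this happens to no such term. Fix that choice. By (9), the incoherent terms together contribute at most $L^CL^{-L}$ to the image in $L^1$.

After normalization, we conclude that $\mathrm{TV}(P_{\theta,f'},P_{\theta_0,f})=O(\exp(-L))$.

*Step 5: size of the perturbations.* All frequencies are at most $L^C$. So $g_j$ and its first $k$ derivatives are bounded by
$$\eta^{1/N}L^C\le L^{C-K/N}.$$
For large $K$ this tends to zero. Hence $f'_j>0$ and $\operatorname{dist}_k(f,f')\le\delta$ for small $\eta$. The function $\log(1+g_j)$ is bounded and analytic in a strip, so $f'$ is regular. Take $\tau=1/(2K)$. ∎

For $k\ge2$ and small $\delta$, strongly log-concave densities remain strongly log-concave throughout $\mathcal N_{k,\delta}$. This shape constraint therefore gives no protection either.

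### 4.2 Estimating the subspaces

Theorem 2 leaves the subspaces $U_\alpha$ intact, and these can be estimated efficiently. Let $\Pi_\alpha(\theta)$ be the orthogonal projector onto $U_\alpha$. From now on, $n$ is the number of retained data points.

**Theorem 3.** *For every graph, every $k$ and almost every $\theta_0$, the following holds for a set of regular $f$ that is open and dense in $\operatorname{dist}_k$. For some $\delta>0$, all the $\Pi_\alpha$ can be estimated with error $O_P(n^{-1/2})$, uniformly over $\mathcal N_{k,\delta}$.*

We use the complex zeros of a transform, as Lane and Bates (1987) did for blind deconvolution. The estimator is local: its definition depends on the centre of the neighbourhood.

*Proof.* Take $\theta_0$ such that all columns of $A$ are nonzero and all $\dim U_\alpha$ are locally constant. In the retained population, the entire functions
$$F(\xi)=\mathbb E\exp(\xi\cdot x),\qquad F_\alpha(\xi)=\mathbb E\exp(\xi\cdot A_\alpha e^\alpha),\qquad\xi\in\mathbb C^d,$$
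satisfy $F=\prod_\alpha F_\alpha$. They depend continuously on $(\theta,f)$, uniformly for $\xi$ in compact sets. At a zero of $F_\alpha$, the gradient of $F$ lies in the complex span of $U_\alpha$. Consider the following condition.

**(Z)** Each $F_\alpha$ has $\dim U_\alpha$ zeros at which the gradients of $F$ are linearly independent.

*Openness.* Through each chosen zero, take a small closed disc in a complex line, on which $F$ has just this one simple zero. Apply Rouché's theorem to $F$ and to $F_\alpha$. For every nearby model, $F$ has exactly one zero in the disc. It lies near the centre and is a zero of $F_\alpha$. The gradients remain independent, so they form a basis of the complex span of $U_\alpha(\theta)$.

*Estimation.* Assume (Z), and let $\widehat F$ be the sample mean of $\exp(\xi\cdot x)$. On compact sets its variance is $O(1/n)$, uniformly over $\mathcal N_{k,\delta}$. By Cauchy's formula, $\widehat F-F$ and its gradient are uniformly $O_P(n^{-1/2})$ on compact sets.

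With probability tending to one, $\widehat F$ also has exactly one zero in each disc. In the disc's coordinate $z$, that zero is $(2\pi\mathrm i)^{-1}\oint z\,d\widehat F/\widehat F$. So the zeros, and the gradients there, are estimated with error $O_P(n^{-1/2})$. The projector onto the span of independent vectors is a smooth function of them. This gives the estimator.

*Density.* Start from any regular $f$. Choose $u\in\mathbb R^d$ with $u\cdot a_j\ne0$ for all $j$. Choose real $b_j$ such that the hyperplanes $a_j\cdot\zeta=b_j$ are distinct. Put $g_j(v)=(v-b_j)\exp(-v^2/2)$, so that
$$\int\exp(zv)g_j(v)\,dv=\sqrt{2\pi}\,(z-b_j)\exp(z^2/2).$$
For $j\le m$, multiply $f_j(t)$ by
$$1+2\omega^{-k-1}g_j(t/\epsilon)\cos\big(\omega(u\cdot a_j)t\big).$$
For fixed $\epsilon>0$ and large $\omega$, this gives a regular tuple. It tends to $f$ in $\operatorname{dist}_k$ as $\omega\to\infty$.

Evaluate the new $F_\alpha$ at $\xi=\zeta/\epsilon-\mathrm i\omega u$, and expand the cosines into exponentials. All terms but one are Fourier transforms of Schwartz functions at frequencies of order $\omega$. They decay faster than every power of $\omega$, locally uniformly in $\zeta$. The remaining term is a fixed power of $\omega$ times a nonzero constant multiple of
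$$\int\exp(\zeta\cdot A_\alpha v)\,p_\alpha(\epsilon v)\prod_{j\in\alpha,\ j\le m}g_j(v_j)\,dv,$$
where $p_\alpha$ is the original density of $e^\alpha$ after selection.

Let $\omega\to\infty$ and then $\epsilon\to0$. Up to nonzero constant factors, the new $F_\alpha$ converges locally uniformly in $\zeta$ to
$$\prod_{j\in\alpha,\ j\le m}(a_j\cdot\zeta-b_j)\exp\big((a_j\cdot\zeta)^2/2\big).$$
These limits satisfy (Z). Indeed, at a point on the $j$th hyperplane and on no other, the gradient of their product is a nonzero multiple of $a_j$. The Rouché argument above now gives (Z) for the perturbed model. ∎

### 4.3 Which effects can be estimated

Let $\psi(\theta)$ be a polynomial in the coefficients, such as a direct or total causal effect. Put $\Phi=(\Pi_\alpha)_\alpha$.

**Theorem 4.** *In a masked model, one of the following holds for almost every $\theta_0$.*

*(i) Near $\theta_0$, $\psi$ is a smooth function of $\Phi$. For every $k$ and an open dense set of regular $f$, it can be estimated with error $O_P(n^{-1/2})$, uniformly over some $\mathcal N_{k,\delta}$.*

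*(ii) Near $\theta_0$, $\psi$ is not a function of $\Phi$. For every regular $f$, every $k$ and every $\delta>0$, there is $C$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat\psi}\ \sup_{\mathcal N_{k,\delta}}\ \Pr\big(|\widehat\psi-\psi|\ge(\log n)^{-C}\big)\ge\tfrac12 .$$

*Proof.* The maps $\Phi$ and $(\Phi,\psi)$ are rational, so they have constant rank near almost every $\theta_0$. If the ranks agree, the constant rank theorem makes $\psi$ locally a smooth function of $\Phi$. Theorem 3 then gives (i).

Otherwise, there is a smooth curve through $\theta_0$ on which $\Phi$ is constant and $\psi$ has nonzero derivative. Apply Lemma 1 and Theorem 2 at a point of this curve with $|\theta-\theta_0|=(2\log n)^{-1/\tau}$. The two observed laws differ by at most $n^{-2}$ in total variation, so the laws of the samples differ by at most $1/n$.

For $C>1/\tau$ and large $n$, the two values of $\psi$ differ by more than $2(\log n)^{-C}$. The error probabilities of any estimator under the two models therefore sum to at least $1-1/n$. ∎

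For a direct effect, the case can be read from the graph. Let $R$ be the set of observed nodes that are not ancestors of any selection node.

---

**Algorithm A:** Given a masked model and an edge $j\to i$ between observed nodes, returns the case of Theorem 4 for $B_{ij}$.

1. If $i\notin R$, return (ii).
2. If $j\in R$, return (i).
3. Let $\mathcal H$ be the hidden nodes in the block of $j$. Let $Z$ be the nodes of $R$ that are not children of $j$.
4. Using the edges that leave $\mathcal H$, find maximum matchings from $\mathcal H$ into $Z$ and into $Z\cup\{i\}$. Return (i) if they have the same size, and (ii) otherwise.

---

*Proof of correctness.* Descendants of nodes in $R$ stay in $R$. The singleton blocks of these nodes give the columns of $(I-B_{RR})^{-1}$, with scale fixed by the unit diagonal. So $\Phi$ determines $B_{RR}$, which justifies step 2.

Consider a block containing a selection node, with observed nodes $D$ and hidden nodes $\mathcal H$. Put $V=\operatorname{range}\Lambda_{R\mathcal H}$. The structural equations give
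$$U_\alpha=\{x:\ x=0\text{ outside }D\cup R,\ \ (I-B_{RR})x_R-B_{RD}x_D\in V\}.$$
Neither this subspace nor the subspace of any singleton block involves the rows of $B$ outside $R$. This justifies step 1.

Given $B_{RR}$, the subspace $U_\alpha$ determines $V$, and it determines the column $B_{Rj}$ modulo $V$. Conversely, adding a vector of $V$ to that column changes no subspace. It respects the graph exactly when the vector vanishes on $Z$. Thus $B_{ij}$ is determined if and only if every vector of $V$ that vanishes on $Z$ also vanishes at $i$. Equivalently,
$$\operatorname{rank}\Lambda_{Z\cup\{i\},\mathcal H}=\operatorname{rank}\Lambda_{Z,\mathcal H}.$$
For generic entries, these ranks are the sizes of the maximum matchings (Edmonds, 1967). ∎

In particular, in a masked model with generic coefficients, the logarithmic bound applies to every direct effect between observed ancestors of selection.

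## 5 Two examples

The first example shows that the logarithmic bound is sharp up to its exponent. It also shows that an effect can be identified and still be subject to this bound.

**Proposition 1.** *Let $f$ be regular, with $f_j(t)\propto\exp(-t^4)$ for $j\le m$ and selection functions bounded away from zero. Let $d\ge2$, and let the columns of $A(\theta_0)$ be pairwise linearly independent. For small $\delta$, the matrices $A$ and $B$ can be estimated with error $O_P(\log\log n/\log n)$, uniformly over $\mathcal N_{k,\delta}$.*

*Proof.* Throughout the neighbourhood, the density of $e$ after selection is within constant factors of $\prod_j\exp(-e_j^4)$. For fixed real $\xi$ and large $r$, Laplace's method gives
$$\log F(r\xi)=3(r/4)^{4/3}\,\Psi_A(\xi)+O(\log r),\qquad\Psi_A(\xi)=\sum_j|a_j\cdot\xi|^{4/3}.$$
The variance of $\widehat F(r\xi)/F(r\xi)$ is at most $\exp(Cr^{4/3})/n$. Taking $r^{4/3}$ to be a small multiple of $\log n$, we estimate $\Psi_A(\xi)$ at the stated rate.

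The derivative of $\Psi_A$ in a direction $(v_j)$ is proportional to
$$\sum_j\operatorname{sign}(a_j\cdot\xi)\,|a_j\cdot\xi|^{1/3}\,(v_j\cdot\xi).$$
If $v_j\ne0$, the $j$th term is not infinitely differentiable near generic points of $a_j^\perp$, whereas the other terms are. So the derivative is injective. It remains injective when restricted to a suitable finite set of $\xi$. Hence $A$, and with it $B$, is locally a Lipschitz function of finitely many values of $\Psi_A$. ∎

The second example shows that selection alone does not cause the collapse.

**Proposition 2.** *Suppose there are no hidden nodes and the measurements are exact. At $\theta_0$, write $\ell_j=u_j\cdot x$. Assume that $d\ge2$, that the $u_j$ are pairwise linearly independent, that $f$ is regular, and that no $\log f_j$ is a polynomial. For small $\delta$, all $(\theta,f')\in\mathcal N_{k,\delta}$ satisfy*
$$|B(\theta)-B(\theta_0)|\le C\,\mathrm{TV}(P_{\theta,f'},P_{\theta_0,f}).$$

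*Proof.* We use the classical differentiation argument for sums of ridge functions (see Buhmann and Pinkus, 1999). Let $q,q'$ be the two observed densities, let $u'_j$ be the vectors at $\theta$, and put $\phi_l(x)=(\log f_l)^{(N)}(u_l\cdot x)$.

The $\phi_l$ are linearly independent. Indeed, $N-1$ directional derivatives annihilate all but any chosen one, which survives because $\log f_l$ is not a polynomial. Fix $j\le d$. We can then choose a smooth compactly supported $\chi$ with $\int\chi\phi_l=\mathbf 1\{l=j\}$.

For each $i\le N$, take a unit vector $v_i\perp u'_i$ with $|v_i\cdot u_j|=\operatorname{dist}(u_j,\mathbb Ru'_i)$. The operator $\prod_i\partial_{v_i}$ annihilates $\log q'$. Both densities are bounded below on the support of $\chi$, so integration by parts gives
$$\prod_i|v_i\cdot u_j|=\Big|\int\chi\,\Big(\prod_i\partial_{v_i}\Big)(\log q-\log q')\Big|\le C\|q-q'\|_1 .$$
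The factors with $i\ne j$ are bounded below. The remaining factor is at least a constant times $|u_j-u_j'|$, because these vectors are bounded and both have $j$th entry $1$. They are the $j$th rows of the two matrices $I-B$. ∎

## 6 Future work

Theorem 4 covers every graph when measurements are noisy. With exact measurements, we have not classified the partly confounded graphs that lie between the masked case and Proposition 2. We also have not determined the best exponent of $\log n$.

Our constructions vary the selection functions, so they do not cover selection of a known parametric form. Theorem 2 also need not preserve monotonicity of these functions. Finally, the estimator of Theorem 3 requires the graph and a starting neighbourhood. A global method would have to solve an overcomplete independent subspace problem.

## 7 Conclusions

Hidden confounding leaves finitely many matrices of causal effects in a linear non-gaussian model. After one selection index with an unknown selection function is added, a single confounder lets every acyclic matrix fit every continuous, rapidly decreasing density.

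In regular masked models with generic coefficients, what survives selection is one subspace for each block. For an open dense set of distributions, these subspaces are locally estimable at the parametric rate. Estimating any effect that they do not determine requires a sample size exponential in a power of the inverse accuracy.
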